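\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\bt}{\tilde\beta}

\begin{document}
\title{A Necessary and Sufficient Condition for Geometric Ergodicity of a Horseshoe Gibbs Algorithm, and Uniform Ergodicity After Reparameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Gibbs samplers proposed by Hamura (2025) for normal linear regression with a global-local shrinkage prior.
First, for the horseshoe sampler, we characterize the global priors under which the chain is geometrically ergodic.
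The prior may be any measure giving a proper posterior, and the criterion depends on the data only through the number $p$ of coefficients and the rank of the design matrix.
It holds for every three-parameter beta prior, fails for some proper priors, and shows that $p/2$ is the critical order for negative moment conditions.
For three-parameter beta priors and a fixed sample size, we also determine the order of the spectral gap in $p$.
Second, for designs of full column rank, we prove that the three reparameterized samplers are uniformly ergodic under all proper local and global priors.
\end{abstract}

\section{Introduction}
The horseshoe prior of \cite{cps2010} and other global-local shrinkage priors are standard tools for sparse Bayesian regression.
Their posteriors are usually explored by Gibbs sampling, and geometric ergodicity of the sampler is the usual justification for Monte Carlo standard errors (see \cite{jh2001}).

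The main obstacle to proving geometric ergodicity has been the global parameter $\tau^2$.
Its prior is truncated in \cite{job2020} and \cite{bbjj2022}.
For a sampler that updates $\tau^2$ with the coefficients integrated out, \cite{bkp2022} replaced truncation by a small positive moment and a negative moment of order slightly above $p/2$, where $p$ is the number of coefficients.
The work closest to ours is that of Hamura \cite{h2025}, who proposed a horseshoe sampler with a simpler update of $\tau^2$.
Under the prior $\pi_\tau(t)\propto t^{a-1}(c+t)^{-a-b}$ and with a design of full column rank, his Theorem 2.1 gives geometric ergodicity when $a/p>\log2-1/2$, apart from finitely many values of $a$.
This covers the half-Cauchy prior only for $p\le2$.
He also showed that the usual drift function fails for smaller $a$.
He then introduced three reparameterized samplers and proved geometric ergodicity for two of them, assuming a positive moment of $\tau^2$ in one case and a bounded support in the other.

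Our first aim is to settle when Hamura's horseshoe sampler is geometrically ergodic.
Theorem \ref{thm:main} gives a necessary and sufficient condition for an arbitrary global prior and an arbitrary design, including $p>n$.
No smoothness, log-concavity or tail regularity of the prior is assumed.
The restriction on $a$ turns out to be unnecessary, whereas propriety of the prior is not sufficient.
For three-parameter beta priors and fixed $n$, Theorem \ref{thm:rate} shows that the inverse spectral gap has the order of $p$ times the posterior variance of $\log\tau^2$.

Our second aim is to remove the assumptions on the global prior for the reparameterized samplers.
Theorem \ref{thm:uniform} shows that all three are uniformly ergodic whenever the priors are proper.
This includes the sampler used without truncation in the simulations of \cite{h2025}, for which no convergence theorem was given there.

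Several ideas in the proofs come from earlier work.
We use the path method of \cite{ds1991} in place of a drift function.
Exponential tails are known to be necessary for geometric ergodicity of chains of random-walk type \cite{jt2003}, and the stability of a Gibbs sampler is known to depend on its parameterization \cite{pr2008}.
For scale mixtures of a strongly log-concave density, Qin \cite{q2026} bounds spectral gaps from below through the isoperimetric constant of the log scale; our criterion is also a one-dimensional isoperimetric condition.
The lower bound on the gap in Theorem \ref{thm:rate} combines isoperimetry with a coupling estimate, as \cite{lz2024} and \cite{cq2025} do for Bayesian lasso samplers.
Log-concavity of the horseshoe prior on the log scale was noted in \cite{sm2018}.

Section \ref{sec:hs} treats the horseshoe sampler and Section \ref{sec:gen} the reparameterized samplers.
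Section \ref{sec:disc} states the limitations of the results.
All proofs are in the Supplementary Materials.

\section{The Horseshoe Case}\label{sec:hs}
\subsection{The model and an algorithm}
Let $y\in\R^n$, and let $X$ be an $n\times p$ matrix with columns $X_1,\dots,X_p$ and rank $r$.
The model is
\begin{equation}\label{eq:model}
y\sim{\rm N}_n(X\beta,\sigma^2I),\qquad
\beta_k\sim{\rm N}(0,\sigma^2\tau^2\lambda_k^2),\qquad
\tau^2\sim\pi_\tau,\qquad \sigma^2\sim{\rm IG}(a',b'),
\end{equation}
where $a',b'>0$ and $\lambda_1,\dots,\lambda_p$ are independent standard half-Cauchy variables.
In this section, $\pi_\tau$ is any nonzero $\sigma$-finite measure on $(0,\infty)$ for which the posterior $\Pi$ is proper.
Every probability measure qualifies.

Put $v_k=\tau^2\lambda_k^2$, $V={\rm diag}(v_1,\dots,v_p)$, $N=n/2+a'$ and $Q=y^\top(I+XVX^\top)^{-1}y$.
The following two-stage sampler is Algorithm 2.1 of \cite{h2025}, where $v_k$ is written $\tilde\lambda_k^2$.
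It uses the latent variables $\nu_k$ of \cite{ms2016}.

\begin{algo}\label{algo:hs}
One scan consists of two steps.
\begin{itemize}
\item Given $v$, draw $\omega=(\sigma^2,\beta,\tau^2,\nu)$ by sampling in turn
\begin{align*}
\sigma^2&\sim{\rm IG}(N,Q/2+b'),\\
\beta&\sim{\rm N}_p\big((X^\top X+V^{-1})^{-1}X^\top y,\ \sigma^2(X^\top X+V^{-1})^{-1}\big),\\
\tau^2&\sim\Pi(dt\mid v)\propto\Big(\prod_{k=1}^p\frac{t^{1/2}}{v_k+t}\Big)\pi_\tau(dt),\\
\nu_k&\sim{\rm IG}(1,1+\tau^2/v_k),\quad k=1,\dots,p.
\end{align*}
\item Given $\omega$, draw $v_k\sim{\rm IG}(1,\beta_k^2/(2\sigma^2)+\tau^2/\nu_k)$ independently for $k=1,\dots,p$.
\end{itemize}
\end{algo}

\subsection{Geometric ergodicity}
A chain is \emph{geometrically ergodic} if there is $\varrho<1$ such that, from every initial state $x$, its total variation distance from $\Pi$ after $m$ scans is at most $M(x)\varrho^m$ with $M(x)<\infty$.
It is \emph{uniformly ergodic} if $M$ can be taken constant.
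Define
\[
G(t)=\int_{(0,\infty)}\min\Big(\frac st,\frac ts\Big)^{p/2}\pi_\tau(ds),\qquad t>0,
\]
which is a smoothed version of the prior mass at scale $t$.

\begin{thm}\label{thm:main}
Algorithm \ref{algo:hs} is geometrically ergodic if and only if there is $C<\infty$ such that
\begin{align}
\pi_\tau((0,t])&\le C\,G(t)\quad\text{for all }0<t\le1,\label{eq:left}\\
\int_{(t,\infty)}\Big(\frac ts\Big)^{r/2}\Big\{1+1(r=p)\log\frac st\Big\}\pi_\tau(ds)&\le C\,G(t)\quad\text{for all }t\ge1.\label{eq:right}
\end{align}
\end{thm}

The two conditions have a simple meaning.
Restrict the marginal posterior density of $(\log v_1,\dots,\log v_p)$ to the line on which all coordinates are equal.
Then \eqref{eq:left} and \eqref{eq:right} say that the hazard rates of this one-dimensional density are bounded away from zero in the left and right tails.

\begin{cor}\label{cor:main}\hfill
\begin{itemize}
\item[\rm(i)] If Algorithm \ref{algo:hs} is geometrically ergodic, then $\int(t^{-\ep}+t^{\ep})(1+t)^{-r/2}\pi_\tau(dt)<\infty$ for some $\ep>0$.
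\item[\rm(ii)] Suppose that $\pi_\tau$ has a density that is regularly varying with index $a-1$ at zero and index $-b-1$ at infinity, where $a,b\in\R$.
Then Algorithm \ref{algo:hs} is geometrically ergodic if and only if $a>0$ and $b>-r/2$.
\item[\rm(iii)] Condition \eqref{eq:left} holds if $\int_{(0,1]}t^{-p/2}\pi_\tau(dt)<\infty$.
In contrast, for each $0<\alpha<p/2$ there is a probability density on $(0,1]$ with $\int t^{-\alpha}\pi_\tau(dt)<\infty$ under which Algorithm \ref{algo:hs} fails to be geometrically ergodic for every $(X,y)$.
\end{itemize}
\end{cor}

By part (ii), the chain is geometrically ergodic for all data under the three-parameter beta prior
\begin{equation}\label{eq:tpb}
\pi_\tau(dt)\propto t^{a-1}(c+t)^{-a-b}\,dt,\qquad a,b,c>0.
\end{equation}
This contains Theorem 2.1 of \cite{h2025} and covers the half-Cauchy prior ($a=b=1/2$, $c=1$) for every $p$.
Under the proper log-Cauchy prior $\pi_\tau(dt)\propto t^{-1}(1+\log^2t)^{-1}dt$, the chain is never geometrically ergodic.
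Part (iii) shows that, for this sampler, no negative moment of order below $p/2$ is sufficient on its own.

\subsection{The rate of convergence}
The successive values of $v$ form a reversible chain with nonnegative spectrum.
Let $\gamma$ be its spectral gap, so that $1-\gamma$ is its $L^2$ rate of convergence.

\begin{thm}\label{thm:rate}
Assume \eqref{eq:tpb}, and let $B\ge\max\{\|y\|,\|X_1\|,\dots,\|X_p\|\}$.
There is $C<\infty$, depending only on $(n,B,a,b,c,a',b')$, such that
\[
C^{-1}p\,\Var(\log\tau^2\mid y)\le\gamma^{-1}\le C\,p\,\Var(\log\tau^2\mid y)
\]
and $C^{-1}\le\Var(\log\tau^2\mid y)\le C\log^2(2p)$.
\end{thm}

Thus, for a fixed sample size and bounded data, the relaxation time lies between constant multiples of $p$ and $p\log^2(2p)$, whatever the correlations among the columns of $X$.

\section{The General Case}\label{sec:gen}
\subsection{The model and algorithms}
We now adopt the setting of Section 3 of \cite{h2025}.
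In \eqref{eq:model}, let $X$ have full column rank, let $\pi_\tau$ be a probability measure, and let the $\lambda_k$ be independent with an arbitrary probability density $\pi_\lambda$ on $\R$.
Write $\beta=\tau(\lambda\circ\bt)$, where $\circ$ is the coordinatewise product, so that $\bt\sim{\rm N}_p(0,\sigma^2I)$ a priori.
Fix $d>0$ such that $I-dX^\top X$ is positive definite.
The latent variable of \cite{h2025} can be written as
\begin{equation}\label{eq:theta}
\theta\mid(\bt,\sigma^2,\tau^2,\lambda)\sim{\rm N}_p\big(\beta+dX^\top(y-X\beta),\ d\sigma^2(I-dX^\top X)\big).
\end{equation}
As a function of $(\lambda,\bt)$, the augmented posterior density is then proportional to
\begin{equation}\label{eq:aug}
\exp\Big\{-\frac{\|\tau(\lambda\circ\bt)-\theta\|^2}{2d\sigma^2}\Big\}\,{\rm N}_p(\bt\mid0,\sigma^2I)\prod_{k=1}^p\pi_\lambda(\lambda_k).
\end{equation}
The following are Algorithms 3.1--3.3 of \cite{h2025}.
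Each has three steps, and each step is an exact draw from the indicated conditional distribution of the augmented posterior, which is therefore invariant.

\begin{algo}\label{algo:1}
Draw $\lambda\mid(\theta,\bt,\sigma^2,\tau^2)$, then $\tau^2\mid\lambda$, then $(\sigma^2,\bt,\theta)\mid(\tau^2,\lambda)$.
\end{algo}
\begin{algo}\label{algo:2}
Draw $\lambda\mid(\theta,\bt,\sigma^2,\tau^2)$, then $\tau^2\mid(\lambda,\bt,\sigma^2)$, then $(\sigma^2,\bt,\theta)\mid(\tau^2,\lambda)$.
\end{algo}
\begin{algo}\label{algo:3}
Draw $(\lambda,\bt)\mid(\theta,\sigma^2,\tau^2)$, then $\tau^2\mid(\lambda,\bt)$, then $(\sigma^2,\bt,\theta)\mid(\tau^2,\lambda)$.
\end{algo}

\subsection{Uniform ergodicity}
\begin{thm}\label{thm:uniform}
Algorithms \ref{algo:1}, \ref{algo:2} and \ref{algo:3} are uniformly ergodic for all proper priors $\pi_\lambda$ and $\pi_\tau$.
\end{thm}

Theorem 3.1 of \cite{h2025} gives geometric ergodicity of Algorithm \ref{algo:1} when $\pi_\tau$ has a positive moment, and of Algorithm \ref{algo:2} when $\pi_\tau$ has bounded support.
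Our proof reuses his moment and minorization estimates.
The additional observation is that each update of $\tau^2$ reweights its prior by a function that is decreasing up to a bounded factor.
This keeps $\tau^2$ in a bounded interval with a fixed positive probability, whatever its previous value.

\section{Discussion}\label{sec:disc}
The two parameterizations behave differently.
Algorithm \ref{algo:hs} is geometrically ergodic exactly under \eqref{eq:left} and \eqref{eq:right}, while the reparameterized algorithms need only proper priors.
Two limitations remain.
The constant that our proof gives in Theorem \ref{thm:rate} grows at least exponentially with $n$, so that theorem describes the dependence on $p$ only.
Theorem \ref{thm:uniform} is qualitative and keeps the full-rank assumption under which its algorithms were defined.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
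\begin{center}{\LARGE\bf Supplementary Materials}\end{center}

Section \ref{sec:prelim} collects facts about Algorithm \ref{algo:hs}.
Sections \ref{sec:pfmain}--\ref{sec:pfunif} prove Theorem \ref{thm:main}, Corollary \ref{cor:main}, Theorem \ref{thm:rate} and Theorem \ref{thm:uniform}, in that order.
The letter $C$ denotes a finite positive constant that may change from line to line, and $A\asymp A'$ means $C^{-1}A'\le A\le CA'$.
Except in Section \ref{sec:pfrate}, constants may depend on the data and the priors.
We write $\one=(1,\dots,1)^\top$, $\mathbf e_k$ for the $k$th unit vector, and $x_+=\max(x,0)$.

\section{Preliminaries}\label{sec:prelim}
\subsection{The posterior on the log scale}
Let $u_k=\log v_k$ and $\xi=\log\tau^2$, and let $\rho$ be the image of $\pi_\tau$ under the logarithm.
A priori, the variables $u_k-\xi$ are independent with density
\[
h(z)=\frac1{2\pi\cosh(z/2)}\asymp e^{-|z|/2}.
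\]
Integrating out $(\beta,\sigma^2,\nu)$ gives
\begin{equation}\label{eq:post}
\Pi(du,d\xi)\propto(Q/2+b')^{-N}\,\ell(u)\prod_{k=1}^ph(u_k-\xi)\,du\,\rho(d\xi),\qquad
\ell(u)=|I+XVX^\top|^{-1/2}.
\end{equation}
Since $0\le Q\le\|y\|^2$, the ratio of any two values of the first factor is at most $\kappa=\{1+\|y\|^2/(2b')\}^N$.

For $S\subset\{1,\dots,p\}$, let $d_S\ge0$ be the Gram determinant of $(X_k)_{k\in S}$, with $d_\emptyset=1$.
Expansion in principal minors gives
\begin{equation}\label{eq:minors}
\ell(u)^{-2}=\sum_Sd_S\exp\Big(\sum_{k\in S}u_k\Big).
\end{equation}
Hence $\ell\le1$ and $\log\ell$ is concave.
Because $d_S=0$ for $|S|>r$, we also have
\begin{equation}\label{eq:H}
\frac{\partial\log\ell}{\partial u_k}=-\frac{H_k}2,\qquad 0\le H_k\le1,\qquad\sum_kH_k\le r.
\end{equation}
By the matrix determinant lemma, when the other coordinates are fixed,
\begin{equation}\label{eq:onecoord}
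\ell(u)\propto(1+\chi_ke^{u_k})^{-1/2}\quad\text{for some }0\le\chi_k\le\|X_k\|^2.
\end{equation}

Define
\[
w(u,\xi)=\ell(u)\exp\Big(-\frac12\sum_k|u_k-\xi|\Big),\qquad W(u)=\int w(u,\xi)\rho(d\xi),\qquad f(x)=W(x\one).
\]
The density of \eqref{eq:post} with respect to $du\,\rho(d\xi)$ is $\asymp w$, and the marginal density $q$ of $u$ satisfies $q\asymp W$.
By \eqref{eq:H},
\begin{equation}\label{eq:lip}
w(u',\xi)\le e^{\|u-u'\|_1}w(u,\xi),\qquad W(u')\le e^{\|u-u'\|_1}W(u).
\end{equation}
In particular, $W(u)\le e^p\int_{u+[0,1)^p}W$.
Since $W$ is integrable, it is bounded, positive and continuous, and $f$ is integrable.
Finally, \eqref{eq:minors} gives
\begin{equation}\label{eq:fg}
f(x)=\ell(x\one)g(x)\asymp e^{-rx_+/2}g(x),\qquad g(x)=G(e^x)=\int e^{-p|x-\xi|/2}\rho(d\xi).
\end{equation}

\subsection{One scan of the algorithm}
Let $K_u$ be the law of $\omega$ given $u$, and put
\[
T_k=\frac1{v_k}\Big(\frac{\beta_k^2}{2\sigma^2}+\frac{\tau^2}{\nu_k}\Big),\qquad\eta_k=\frac{\tau^2}{\tau^2+v_k}.
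\]
A transition $u\to u'$ can be represented as
\begin{equation}\label{eq:step}
T_k=\frac{\beta_k^2}{2\sigma^2v_k}+\eta_kE_k,\qquad u_k'-u_k=\log(T_k/E_k'),
\end{equation}
where the $E_k$ and $E_k'$ are standard exponential variables, independent of each other and of $(u,\sigma^2,\beta,\tau^2)$.

Let $\hat\beta=(X^\top X+V^{-1})^{-1}X^\top y$, so that $Q=\|y-X\hat\beta\|^2+\|V^{-1/2}\hat\beta\|^2$.
Given $u$, the variable $\Gamma=(Q/2+b')/\sigma^2$ has the gamma distribution with shape $N$ and scale $1$, and
\begin{equation}\label{eq:gauss}
V^{-1/2}\beta/\sigma\mid(\Gamma,u)\sim{\rm N}_p(\Gamma^{1/2}\mu,\Sigma),\qquad\|\mu\|^2\le2,\qquad\Sigma\le I,
\end{equation}
where $\mu=V^{-1/2}\hat\beta/(Q/2+b')^{1/2}$ and $\Sigma=(I+V^{1/2}X^\top XV^{1/2})^{-1}$.
Therefore
\begin{equation}\label{eq:meanT}
E\Big[\sum_kT_k\Bigm|u\Big]\le 3p/2+N.
\end{equation}
For any two points $u,u'$, Bayes' formula gives
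\begin{equation}\label{eq:ratio}
\frac{dK_{u'}}{dK_u}=\frac{q(u)}{q(u')}\prod_k\exp\big\{u_k-u_k'-T_k(e^{u_k-u_k'}-1)\big\},
\end{equation}
with $T_k$ evaluated at $u$.

Let $P$ be the kernel of the $u$-chain.
As for any two-stage Gibbs sampler, $P$ is self-adjoint and positive on $L^2(q)$, and $1-\gamma$ is the squared maximal correlation of $u$ and $\omega$ under $\Pi$ \cite{lwk1994}.
Thus, with $\Ec(\varphi)=E[\Var(\varphi(u)\mid\omega)]$,
\begin{equation}\label{eq:gap}
\gamma=\inf_\varphi\frac{\Ec(\varphi)}{\Var(\varphi(u))}=\inf_\psi\frac{E[\Var(\psi(\omega)\mid u)]}{\Var(\psi(\omega))},
\end{equation}
where the infima are over nonconstant square-integrable functions.
For $A\subset\R^p$, we write $\Pi(A)=\int_Aq$.
Note that $\Ec(1_A)=\Pr(u\in A,u'\notin A)$ for a stationary transition $u\to u'$.

The next lemma is a version of a standard fact \cite{rr1997}.
We give the proof because we need every initial state.

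\begin{lem}\label{lem:gap}
Algorithm \ref{algo:hs} is geometrically ergodic if and only if $\gamma>0$.
\end{lem}
\begin{proof}
The full state after $m$ scans contains the $m$th value of $u$ and is obtained from the $(m-1)$th value by a fixed kernel that maps $q$ to $\Pi$.
It is therefore enough to consider the $u$-chain.

The density of $\log E_k'$ is at most one, so by \eqref{eq:step} the kernel $P$ has a density $k(u,u')\le1$.
Reversibility gives $k(u,u')/q(u')=k(u',u)/q(u)\le1/q(u)$.
Hence the total variation distance after $m$ steps from $u$ is at most $q(u)^{-1/2}(1-\gamma)^{m-1}$.

Conversely, suppose that this distance is at most $M(u)\varrho^m$.
If $\varphi$ is bounded, has mean zero, and vanishes outside a set on which $M$ is bounded, then $\langle\varphi,P^m\varphi\rangle=O(\varrho^m)$.
Its spectral measure is thus supported in $[0,\varrho]$.
Such functions are dense among the mean-zero functions in $L^2(q)$, so $\gamma\ge1-\varrho$.
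\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}
We say that a positive function $F$ on a Euclidean space has the \emph{ascent property} if there is $L>0$ such that, for every $u$ with $\|u\|_\infty>L$, some $u'$ satisfies
\[
\|u'-u\|_\infty\le L\quad\text{and}\quad F(u')\ge2F(u).
\]
We show that the conditions of the theorem, the ascent property of $f$, the ascent property of $W$, and $\gamma>0$ are all equivalent.

\begin{lem}\label{lem:1d}
The following are equivalent.
\begin{itemize}
\item[\rm(i)] Conditions \eqref{eq:left} and \eqref{eq:right} hold.
\item[\rm(ii)] There are $C,\delta>0$ such that $f(x+s)\le Ce^{-\delta s}f(x)$ and $f(-x-s)\le Ce^{-\delta s}f(-x)$ for all $x,s\ge0$.
\item[\rm(iii)] The function $f$ has the ascent property.
\end{itemize}
\end{lem}
\begin{proof}
The integral $\int_{-\infty}^xe^{-p|s-\xi|/2}ds$ equals $(2/p)e^{-p(\xi-x)/2}$ if $\xi>x$ and lies in $[2/p,4/p]$ otherwise.
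By \eqref{eq:fg} and Tonelli's theorem,
\begin{equation}\label{eq:tl}
\int_{-\infty}^xf\asymp g(x)+\rho((-\infty,x]),\qquad x\le0.
\end{equation}
The integral $\int_x^\infty e^{-r(s-x)/2-p|s-\xi|/2}ds$ equals $\{2/(p+r)\}e^{-p(x-\xi)/2}$ if $\xi\le x$.
If $\xi>x$, it equals
\[
e^{-r(\xi-x)/2}\Big\{\frac2{p+r}+\int_0^{\xi-x}e^{-(p-r)s/2}ds\Big\}.
\]
Since $r\le p$, it follows that
\begin{equation}\label{eq:tr}
e^{rx/2}\int_x^\infty f\asymp g(x)+\int_{(x,\infty)}e^{-r(\xi-x)/2}\{1+1(r=p)(\xi-x)\}\rho(d\xi),\qquad x\ge0.
\end{equation}
Thus (i) is equivalent to
\begin{equation}\label{eq:hazard}
\int_x^\infty f\le Cf(x)\quad\text{and}\quad\int_{-\infty}^{-x}f\le Cf(-x)\qquad\text{for all }x\ge0.
\end{equation}
In the rest of the proof the two tails are handled alike, and we treat the right one.

Integrating (ii) over $s$ gives \eqref{eq:hazard}.
Conversely, under \eqref{eq:hazard}, the function $\bar F(x)=\int_x^\infty f$ satisfies $\bar F'\le-\bar F/C$, and \eqref{eq:lip} gives $e^{-p}f\le\bar F\le Cf$.
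This yields (ii).

Clearly (ii) implies (iii).
Assume (iii), and let $x,s\ge0$.
Starting from $x+s$, take steps of length at most $L$, each at least doubling $f$, until the current point is at most $x+L$.
This happens eventually because $f$ is bounded.
The final point lies in $[x,x+L]$, and at least $s/L-1$ steps were taken.
Hence $2^{s/L-1}f(x+s)\le e^{pL}f(x)$, which gives (ii).
\end{proof}

The next lemma passes from the diagonal to all of $\R^p$.

\begin{lem}\label{lem:lift}
If $f$ has the ascent property, then so does $W$.
\end{lem}
\begin{proof}
For $u\in\R^p$, write $x=\max_ku_k$ and
\[
W_*(u)=g(x)\,\ell(u)\exp\Big\{-\frac12\sum_k(x-u_k)\Big\}.
\]
The triangle inequality gives $W_*\le W$ everywhere.

Suppose first that the set $\{\xi<x-3\}$ contributes at least half of $W(u)$.
Let $u'$ be obtained by lowering one largest coordinate of $u$ by $3$.
On that set $w(u',\xi)\ge e^{3/2}w(u,\xi)$, because $\ell$ is nonincreasing in each coordinate.
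Hence $W(u')\ge e^{3/2}W(u)/2\ge2W(u)$.

Otherwise, the set $\{\xi\ge x-3\}$ contributes at least half of $W(u)$.
There we have $|u_k-\xi|\ge(x-u_k)+|x-\xi|-6$, so $W(u)\le2e^{3p}W_*(u)$.
It therefore suffices to find, for each $u$ outside a bounded set, a point $u'$ within a fixed distance of $u$ such that
\begin{equation}\label{eq:goal}
W_*(u')/W_*(u)\ge4e^{3p}.
\end{equation}
We use two large constants $s$ and $t$, chosen in this order, and take $\delta$ from Lemma \ref{lem:1d}(ii).

\emph{Case 1: $x\le-s$.}
Take $u'=u+s\one$.
Then $\ell(u')\ge\ell(0)$ and $\ell(u)\le1$.
Since $g\asymp f$ on $(-\infty,0]$,
\[
W_*(u')/W_*(u)\ge\ell(0)g(x+s)/g(x)\ge C^{-1}e^{\delta s}.
\]

\emph{Case 2: $x>-s$ and $u_j<-2s$ for some $j$.}
Take $u'=u+s\mathbf e_j$.
The maximum is unchanged and $u_j'<0$, so \eqref{eq:onecoord} gives
\[
W_*(u')/W_*(u)\ge(1+\|X_j\|^2)^{-1/2}e^{s/2}.
\]
Fix $s$ so large that \eqref{eq:goal} holds in Cases 1 and 2.

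\emph{Case 3: $u_k\ge-2s$ for all $k$, and $x\ge t$.}
Take $u_k'=\max(u_k-t,-2s)$, so that $\max_ku_k'=x-t\ge0$.
By \eqref{eq:minors},
\[
W_*(u)=g(x)e^{-px/2}J(u)^{-1/2},\qquad J(u)=\sum_Sd_S\exp\Big(-\sum_{k\notin S}u_k\Big).
\]
Every $S$ with $d_S>0$ is contained in a set $S'$ with $|S'|=r$ and $d_{S'}>0$, since independent columns extend to a basis of the column space.
Using $u_k'\ge-2s$ for $k\in S'\setminus S$ and $u_k'\ge u_k-t$ for $k\notin S'$, we get
\[
\exp\Big(-\sum_{k\notin S}u_k'\Big)\le e^{2sp}e^{(p-r)t}\exp\Big(-\sum_{k\notin S'}u_k\Big).
\]
Thus $J(u')\le C_se^{(p-r)t}J(u)$, where $C_s$ does not depend on $t$ or $u$.
By \eqref{eq:fg},
\[
\frac{W_*(u')}{W_*(u)}\ge C_s^{-1/2}e^{rt/2}\frac{g(x-t)}{g(x)}\ge\frac{C_s^{-1/2}}{C}\,\frac{f(x-t)}{f(x)}.
\]
The last ratio is at least $C^{-1}e^{\delta t}$, so \eqref{eq:goal} holds for large $t$.

The three cases cover every $u\notin[-2s,t]^p$, and in each of them $\|u'-u\|_\infty\le\max(s,t)$.
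\end{proof}

\begin{lem}\label{lem:local}
For each $M>0$ there is $C_M<\infty$ such that, for all $\varphi\in L^2(q)$,
\[
\iint_{\|u-u'\|_\infty\le M}\{\varphi(u)-\varphi(u')\}^2W(u)\,du\,du'\le C_M\Ec(\varphi).
\]
\end{lem}
\begin{proof}
Let $\|u-u'\|_\infty\le M$.
By \eqref{eq:meanT}, the event $\{\sum_kT_k\le3p+2N\}$ has $K_u$-probability at least $1/2$.
On this event, \eqref{eq:lip} shows that the ratio \eqref{eq:ratio} is bounded below by a positive constant independent of $u$ and $u'$.
The measure $K_u\wedge K_{u'}$ therefore has mass at least some $\ep_M>0$.

Put $\psi(\omega)=E[\varphi(u)\mid\omega]$ and $D(u)=\int\{\varphi(u)-\psi\}^2dK_u$, so that $\int Dq=\Ec(\varphi)$.
Integrating the inequality $\{\varphi(u)-\varphi(u')\}^2\le2\{\varphi(u)-\psi\}^2+2\{\varphi(u')-\psi\}^2$ against $K_u\wedge K_{u'}$ gives
\[
\ep_M\{\varphi(u)-\varphi(u')\}^2\le2D(u)+2D(u').
\]
Now multiply by $W(u)$ and integrate, using $W(u)\asymp q(u)\asymp q(u')$ with constants depending on $M$.
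\end{proof}

\begin{lem}\label{lem:path}
If $W$ has the ascent property, then $\gamma>0$.
\end{lem}
\begin{proof}
Choose an integer $m$ with $2^m\ge2e^p$ and an integer $L_1\ge mL+1$.
For $z\in\Z^p$ with $\|z\|_\infty>L_1$, apply the ascent property $m$ times and round to the lattice.
By \eqref{eq:lip}, this gives $\Psi z\in\Z^p$ with $\|\Psi z-z\|_\infty\le L_1$ and $W(\Psi z)\ge2W(z)$.
For $\|z\|_\infty\le L_1$, set $\Psi z=0$.
Since $W$ is bounded, the first index $j(z)$ with $\Psi^{j(z)}z=0$ is finite.
Moreover, $W(z)\le2^{-j}W(\Psi^jz)$ for $0\le j<j(z)$.

Let $\varphi\in L^2(q)$, and let $\varphi_z$ be its Lebesgue average over $I_z=z+[0,1)^p$.
By Jensen's inequality, \eqref{eq:lip} and Lemma \ref{lem:local} with $M=L_1+1$, both
\[
A_1=\sum_zW(z)\int_{I_z}(\varphi-\varphi_z)^2\quad\text{and}\quad A_2=\sum_zW(z)(\varphi_z-\varphi_{\Psi z})^2
\]
are at most $C\Ec(\varphi)$.
The Cauchy--Schwarz inequality gives
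\[
(\varphi_z-\varphi_0)^2\le2\sum_{j<j(z)}(j+1)^2(\varphi_{\Psi^jz}-\varphi_{\Psi^{j+1}z})^2.
\]
Each lattice point has at most $(2jL_1+1)^p$ preimages under $\Psi^j$.
Consequently,
\[
\sum_zW(z)(\varphi_z-\varphi_0)^2\le2A_2\sum_{j\ge0}(j+1)^2(2jL_1+1)^p2^{-j}\le CA_2.
\]
Hence $\Var(\varphi(u))\le C\int(\varphi-\varphi_0)^2W\le C(A_1+A_2)\le C\Ec(\varphi)$.
\end{proof}

\begin{lem}\label{lem:nec}
If $f$ does not have the ascent property, then $\gamma=0$.
\end{lem}
\begin{proof}
Fix an integer $M\ge1$, and let $L$ be a large integer.
In this proof, $C$ does not depend on $M$ or $L$.
By assumption, there is $x$ with $|x|>2L$ such that $f\le2f(x)$ on $[x-L,x+L]$.
Write $B_R=[x-R,x+R]^p$.
We will find a box of this form that the chain rarely leaves.

First we show that the masses of these boxes grow slowly.
Let $u\in B_L$, and let $\xi^*$ be the point of $[x-L,x+L]$ nearest to $\xi$.
Then $|u_k-\xi|=|u_k-\xi^*|+|\xi^*-\xi|$, while \eqref{eq:H} gives $\ell(u)\le\ell(\xi^*\one)\exp(\sum_k|u_k-\xi^*|/2)$.
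Therefore
\[
w(u,\xi)\le w(\xi^*\one,\xi)\le e^p\sum_{j=-L}^Lw((x+j)\one,\xi),
\]
and so $W\le2e^p(2L+1)f(x)$ on $B_L$.
As $W\ge e^{-p}f(x)$ on $B_1$, we obtain $\Pi(B_L)\le CL^{p+1}\Pi(B_1)$.
For large $L$, there must then be $R\in[1,L-2M]$ with
\begin{equation}\label{eq:slow}
\Pi(B_{R+2M})\le(1+1/M)\,\Pi(B_R),
\end{equation}
since otherwise $\Pi(B_L)\ge(1+1/M)^{\lfloor(L-1)/(2M)\rfloor}\Pi(B_1)$.
Put $A=B_{R+2M}$.
Because $A\subset\{\|u\|_\infty>L\}$, we also have $\Pi(A)\le1/2$ for large $L$.

Next consider a stationary transition $u\to u'$, with $\xi$ the value drawn during that transition.
By \eqref{eq:step} and \eqref{eq:meanT},
\[
\Pr(u_k'-u_k>2M\mid u)\le e^{-2M}E[T_k\mid u]\le Ce^{-2M}.
\]
If $u_k-\xi\le M$, then $\eta_k\ge e^{-M}/2$, and hence
\[
\Pr(u_k'-u_k<-2M\mid u,\xi)\le\Pr(E_k/E_k'<2e^{-M})\le2e^{-M}.
\]
If $u_k-\xi>M$, then $w(u,\xi)\le e^{-M/2}w(u-M\mathbf e_k,\xi)$.
Since $B_R-M\mathbf e_k\subset A$, this gives
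\[
\Pi(u\in B_R,\ u_k-\xi>M)\le Ce^{-M/2}\Pi(A).
\]
Combining these three bounds with \eqref{eq:slow}, we get
\[
\Ec(1_A)\le\Pi(A\setminus B_R)+\Pr(u\in B_R,\ \|u'-u\|_\infty>2M)\le(M^{-1}+Ce^{-M/2})\Pi(A).
\]
By \eqref{eq:gap}, $\gamma\le2(M^{-1}+Ce^{-M/2})$.
Letting $M\to\infty$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:1d}, conditions \eqref{eq:left} and \eqref{eq:right} hold exactly when $f$ has the ascent property.
In that case $\gamma>0$ by Lemmas \ref{lem:lift} and \ref{lem:path}.
Otherwise $\gamma=0$ by Lemma \ref{lem:nec}.
Lemma \ref{lem:gap} now gives the theorem.
\end{proof}

\section{Proof of Corollary \ref{cor:main}}
For part (i), Theorem \ref{thm:main}, Lemma \ref{lem:1d} and \eqref{eq:fg} give
\[
e^{-rx_+/2}\rho([x-1,x])\le Cf(x)\le Ce^{-\delta|x|}.
\]
Multiply by $e^{\ep|x|}$, where $0<\ep<\delta$, and sum over $x\in\Z$.

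For part (ii), necessity follows from part (i).
Suppose that $a>0$ and $b>-r/2$, and write $\pi_\tau(t)$ for the density.
By \eqref{eq:tl} and \eqref{eq:tr}, the left sides of \eqref{eq:left} and \eqref{eq:right} are locally bounded.
As $G$ is positive and continuous, only the limits $t\to0$ and $t\to\infty$ matter.
In both limits, the uniform convergence theorem for regularly varying functions \cite{bgt1987} gives
\[
G(t)\ge2^{-p/2}\pi_\tau([t/2,t])\ge C^{-1}t\pi_\tau(t).
\]
Fix $0<\ep<b+r/2$.
By Karamata's theorem \cite{bgt1987},
\[
\pi_\tau((0,t])\sim\frac{t\pi_\tau(t)}a\quad(t\to0),\qquad
\int_t^\infty\Big(\frac ts\Big)^{r/2-\ep}\pi_\tau(s)\,ds\sim\frac{t\pi_\tau(t)}{b+r/2-\ep}\quad(t\to\infty).
\]
Since $1+\log(s/t)\le C(s/t)^\ep$ for $s\ge t$, both conditions hold.

For part (iii), a finite negative moment of order $p/2$ gives $\pi_\tau((0,t])\le Ct^{p/2}$, while $G(t)\ge t^{p/2}G(1)$ for $t\le1$.
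This proves \eqref{eq:left}.
For the second assertion, take $\alpha<\alpha'<p/2$.
Let $\rho$, up to normalization, spread mass $m_j=\exp(-\alpha'2^j)$ uniformly over $[-2^j-1,-2^j]$ for each $j\ge1$.
Then $\int e^{-\alpha\xi}\rho(d\xi)<\infty$.
Fix $s>0$ and put $x_j=-2^j+s$, so that $\rho((-\infty,x_j])\ge m_j$.
Treating the intervals with indices $i\ge j$ and $i<j$ separately, we find
\[
g(x_j)/m_j\le Ce^{-ps/2}+j\,e^{p(s+1)/2}\exp\{-(p/2-\alpha')2^{j-1}\},
\]
with $C$ independent of $j$ and $s$.
Letting $j\to\infty$ and then $s\to\infty$ shows that \eqref{eq:left} fails.
\hfill$\Box$

\section{Proof of Theorem \ref{thm:rate}}\label{sec:pfrate}
In this section, constants depend only on $(n,B,a,b,c,a',b')$.
Under \eqref{eq:tpb}, $\rho$ has a log-concave density proportional to $e^{a\xi}(c+e^\xi)^{-a-b}$.
Let $\Pi_0$ be the probability measure obtained from \eqref{eq:post} by deleting the factor $(Q/2+b')^{-N}$, and denote its mean and variance by $E_0$ and $\Var_0$.
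Then $\Pi_0$ is log-concave and
\begin{equation}\label{eq:kappa}
\kappa^{-1}\le d\Pi/d\Pi_0\le\kappa,\qquad\kappa\le C.
\end{equation}
In particular, variances under $\Pi$ and $\Pi_0$ agree up to the factor $\kappa$.
We use the following known results.
\begin{itemize}
\item[(A)] Marginals of log-concave densities are log-concave. Also, under a density $e^{-U}$ on $\R$ with $U''>0$, we have $\Var(F)\le E[(F')^2/U'']$ for smooth bounded $F$ \cite{bl1976}.
\item[(B)] There is a universal $c_0>0$ with the following property. If $\mu_0$ is a log-concave probability measure on $\R^p$ whose covariance matrix has trace $\Delta^2$, then every measurable partition $S_1,S_2,S_3$ of $\R^p$ satisfies $\mu_0(S_3)\ge c_0\Delta^{-1}{\rm dist}(S_1,S_2)\mu_0(S_1)\mu_0(S_2)$ \cite{kls1995,b1999}.
\item[(C)] If a reversible chain satisfies $\Ec(1_A)\ge\Phi\,\Pi(A)$ whenever $\Pi(A)\le1/2$, then $\gamma\ge\Phi^2/8$ \cite{ls1988}.
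\end{itemize}

\begin{lem}\label{lem:mom}
Let $z_k=u_k-\xi$ and $Z=\sum_kz_k$. Then
\[
E_0[z_k^2]\le C,\qquad E_0[Z^2]\le Cp,\qquad C^{-1}\le\Var_0(\xi)\le C\log^2(2p).
\]
\end{lem}
\begin{proof}
Under $\Pi_0$, the law of $(z,\xi)$ is proportional to $\ell(\xi\one+z)\prod_kh(z_k)\,dz\,\rho(d\xi)$.
Given $z$, the law of $\xi$ is $\rho$ reweighted by a nonincreasing function, so $E_0[\xi_+^2]\le\int\xi_+^2d\rho\le C$.
By \eqref{eq:onecoord}, the density of $z_k$ given the other variables is proportional to $h(z_k)(1+\chi e^{z_k})^{-1/2}$, where $0\le\chi\le B^2e^\xi$.
Its normalizing constant is at least $(1+\chi)^{-1/2}/2$.
The conditional probability of $|z_k|>t$ is therefore at most $\min\{1,Ce^{(\xi_+-t)/2}\}$.
Integration gives $E_0[z_k^2]\le C(1+E_0[\xi_+^2])\le C$.

For the second bound, we use the Stein kernel $\varsigma(x)=h(x)^{-1}\int_x^\infty th(t)\,dt$.
It satisfies $(\varsigma h)'(x)=-xh(x)$ and, by the symmetry of $h$, $0\le\varsigma(x)\le C(1+|x|)$.
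Integration by parts in $z_k$ and \eqref{eq:H} give $E_0[z_kZ]=E_0[\varsigma(z_k)(1-ZH_k/2)]$.
Summing over $k$ and using $\sum_kH_k^2\le n$, we obtain
\[
E_0[Z^2]\le Cp+\frac12(E_0[Z^2])^{1/2}\Big\{n\sum_kE_0[\varsigma(z_k)^2]\Big\}^{1/2}\le Cp+C(p\,E_0[Z^2])^{1/2}.
\]
Hence $E_0[Z^2]\le Cp$.

Given $z$, the log density of $\xi$ is Lipschitz with constant $a+b+n/2$.
The conditional density, and therefore the marginal density, of $\xi$ is thus at most $C$.
This gives $\Var_0(\xi)\ge C^{-1}$.
Finally, let $\ep=\min(b,1/2)/2$, so that $v_k^\ep$ has a finite prior mean.
We have
\[
-\log\ell(u)\le\frac n2\log\Big(1+B^2\sum_kv_k\Big)\le\frac n{2\ep}\log\Big(1+B^{2\ep}\sum_kv_k^\ep\Big).
\]
By Jensen's inequality, the prior mean of $\ell$ is at least $(2p)^{-C}$.
Since $\ell\le1$, it follows that $\Pi_0(|\xi|>t)\le C(2p)^Ce^{-\min(a,b)t}$.
Therefore $E_0[\xi^2]\le C\log^2(2p)$.
\end{proof}

\begin{lem}\label{lem:couple}
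For all $u,u'\in\R^p$, we have $\sup_A|P(u,A)-P(u',A)|\le(2+3N)^{1/2}\|u-u'\|/2$.
\end{lem}
\begin{proof}
It suffices to bound the total variation distance between $K_u$ and $K_{u'}$.
Put $\alpha=u'-u$.
By \eqref{eq:ratio}, the measures $K_u$ form an exponential family whose score in the direction $\alpha$ is $\sum_k\alpha_k(T_k-E[T_k\mid u])$.
The distance is at most one half of the integral of the standard deviation of this score along the segment from $u$ to $u'$.
So it is enough to prove that, at every $u$,
\begin{equation}\label{eq:fisher}
\Var\Big(\sum_k\alpha_kT_k\Bigm|u\Big)\le(2+3N)\|\alpha\|^2.
\end{equation}

Given $u$, the sums $\sum_k\alpha_k\beta_k^2/(2\sigma^2v_k)$ and $\sum_k\alpha_k\eta_kE_k$ arising from \eqref{eq:step} are independent.
Let $D={\rm diag}(\alpha)$.
By \eqref{eq:gauss}, conditionally on $\Gamma$, the first sum has mean $\{{\rm tr}(D\Sigma)+\Gamma\mu^\top D\mu\}/2$ and variance ${\rm tr}(D\Sigma D\Sigma)/2+\Gamma\mu^\top D\Sigma D\mu$.
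Its total variance is therefore at most $(N+1/2+2N)\|\alpha\|^2$.

Conditionally on $\xi$, the second sum has mean $\sum_k\alpha_k\eta_k$ and variance at most $\|\alpha\|^2$.
Write $\dot\eta_k=\partial\eta_k/\partial\xi=\eta_k(1-\eta_k)\le1/4$.
The negative log density of $\xi$ given $u$ has second derivative at least $\sum_k\dot\eta_k$.
By (A) and the Cauchy--Schwarz inequality,
\[
\Var\Big(\sum_k\alpha_k\eta_k\Bigm|u\Big)\le E\Big[\frac{(\sum_k\alpha_k\dot\eta_k)^2}{\sum_k\dot\eta_k}\Bigm|u\Big]\le\frac{\|\alpha\|^2}4.
\]
Adding these bounds gives \eqref{eq:fisher}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
The bounds on the posterior variance $\Var(\xi)$ follow from Lemma \ref{lem:mom} and \eqref{eq:kappa}.
Taking $\psi=\xi$ in \eqref{eq:gap} and predicting $\xi$ by $\sum_ku_k/p$, we get
\[
\gamma\le\frac{E[Z^2]}{p^2\Var(\xi)}\le\frac C{p\Var(\xi)}.
\]

For the reverse inequality, Lemma \ref{lem:mom} gives
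\[
\Delta^2:=\sum_k\Var_0(u_k)\le2p\Var_0(\xi)+Cp\le Cp\Var(\xi).
\]
Let $0<\Pi(A)\le1/2$, and define
\[
S_1=\{u\in A:P(u,A^c)<1/4\},\qquad S_2=\{u\in A^c:P(u,A)<1/4\},\qquad S_3=(S_1\cup S_2)^c.
\]
By reversibility, $\Ec(1_A)\ge\Pi(S_3)/8$.
If $\Pi(S_1)<\Pi(A)/2$ or $\Pi(S_2)<1/4$, then $\Pi(S_3)\ge\Pi(A)/2$.
Otherwise, we note that ${\rm dist}(S_1,S_2)\ge(2+3N)^{-1/2}$ by Lemma \ref{lem:couple} and apply (B) to the $u$-marginal of $\Pi_0$.
Together with \eqref{eq:kappa}, this gives $\Pi(S_3)\ge\Pi(A)/(C\Delta)$.
By (C), we conclude that $\gamma^{-1}\le C(1+\Delta^2)\le Cp\Var(\xi)$.
\end{proof}

\section{Proof of Theorem \ref{thm:uniform}}\label{sec:pfunif}
Let $\Lambda={\rm diag}(\lambda)$ and $\zeta=X(\lambda\circ\bt)$.
In Algorithms \ref{algo:1}--\ref{algo:3}, the second step draws $\tau^2$ from a distribution proportional to $F(t)\pi_\tau(dt)$, where $F$ is, respectively,
\begin{align*}
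F_1(t)&=|I+tX\Lambda^2X^\top|^{-1/2}\Big\{1+\frac{y^\top(I+tX\Lambda^2X^\top)^{-1}y}{2b'}\Big\}^{-N},\\
F_2(t)&=\exp\Big(-\frac{\|y-t^{1/2}\zeta\|^2}{2\sigma^2}\Big),\\
F_3(t)&=\Big(1+\frac{\|y-t^{1/2}\zeta\|^2}{2b'+\|\bt\|^2}\Big)^{-N-p/2}.
\end{align*}
The last expression results from integrating
$(\sigma^2)^{-N-p/2-1}\exp\{-(2b'+\|\bt\|^2+\|y-t^{1/2}\zeta\|^2)/(2\sigma^2)\}$ over $\sigma^2$.
(The corresponding display in \cite{h2025} has $(n-p)/2+a'$ in place of $N+p/2$; we use the exact conditional distribution.)
In every case, $0<F\le1$.

\subsection{Reaching a small set}
Put $U=(1+\|\bt\|^2+\|\theta\|^2)/\sigma^2$.
As in \cite{h2025}, the third step satisfies
\begin{equation}\label{eq:U}
\sup_{\tau^2,\lambda}E[U\mid\tau^2,\lambda]<\infty.
\end{equation}
To see this, note first that $E[1/\sigma^2\mid\tau^2,\lambda]\le N/b'$.
Given $(\sigma^2,\tau^2,\lambda)$, the mean $m$ of $\bt$ minimizes $\|y-\tau X\Lambda m\|^2+\|m\|^2$, so $\|m\|\le\|y\|$ and $\|\tau X\Lambda m\|\le2\|y\|$.
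The conditional covariance matrices of $\bt$ and of $X\beta$ are both at most $\sigma^2I$.
Since $X$ has full column rank, the conditional means of $\|\bt\|^2$ and $\|\beta\|^2$ are at most $C(1+\sigma^2)$.
By \eqref{eq:theta}, so is that of $\|\theta\|^2$.
This proves \eqref{eq:U}.

Let $L$ be twice the supremum in \eqref{eq:U}.
Choose $\bar t$ with $\pi_\tau((0,\bar t])\ge1/2$, and put
\[
\mathcal D=\{\tau^2\le\bar t,\ U\le L\}.
\]
We claim that there is a constant $C_1$ such that, whenever $1/\sigma^2\le L$ and for all $(\lambda,\bt)$,
\begin{equation}\label{eq:quasi}
F(t)\le C_1F(s),\qquad0<s\le t.
\end{equation}
For $F_1$, the first factor is nonincreasing and the second lies in $[\kappa^{-1},1]$.
For the other two functions, convexity of $x\mapsto\|y-x\zeta\|^2$ gives
\[
\|y-s^{1/2}\zeta\|^2\le\|y\|^2+\|y-t^{1/2}\zeta\|^2.
\]
We may thus take $C_1=\exp(L\|y\|^2/2)$ for $F_2$ and $C_1=\{1+\|y\|^2/(2b')\}^{N+p/2}$ for $F_3$.

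By \eqref{eq:quasi} and the choice of $\bar t$, we have $\int_{(\bar t,\infty)}F\,d\pi_\tau\le C_1\int_{(0,\bar t]}F\,d\pi_\tau$.
Now start from any state.
After one scan, $U\le L$ with probability at least $1/2$.
The first step of the next scan leaves $\sigma^2$ unchanged, so on this event its second step gives $\tau^2\le\bar t$ with probability at least $1/(1+C_1)$.
Its third step then gives $U\le L$ with probability at least $1/2$.
Hence, from every initial state, the chain is in $\mathcal D$ after two scans with probability at least $1/\{4(1+C_1)\}$.

\subsection{A minorization condition}
Choose $R$ such that $\pi_\lambda$ gives positive mass to $[-R,R]$, and start a scan in $\mathcal D$.
Consider the set
\[
\mathcal G=\{(\lambda,\bt):\|\lambda\|_\infty\le R,\ \|\bt\|^2\le L\sigma^2\}.
\]
The exponential factor in \eqref{eq:aug} is at most one everywhere and at least $\exp\{-(\bar tR^2+1)L/d\}$ on $\mathcal G$.
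In Algorithms \ref{algo:1} and \ref{algo:2}, the first step keeps $\bt$, which already satisfies $\|\bt\|^2\le L\sigma^2$.
In Algorithm \ref{algo:3}, the measure ${\rm N}_p(0,\sigma^2I)$ gives this constraint a positive probability that does not depend on $\sigma^2$.
In all three cases there is therefore $\ep_1>0$ such that, after the first step,
\[
\Pr\{\lambda\in A,\ (\lambda,\bt)\in\mathcal G\}\ge\ep_1\int_{A\cap[-R,R]^p}\prod_k\pi_\lambda(\lambda_k)\,d\lambda
\]
for all measurable $A$.

On $\mathcal G$, we have $\|\zeta\|\le C\|\bt\|$.
Since also $1/\sigma^2\le L$, each of $F_1,F_2,F_3$ is bounded below on $(0,\bar t]$ by a constant $\ep_2>0$.
As $F\le1$, the law of $(\lambda,\tau^2)$ after the second step dominates the fixed nonzero measure
\[
\ep_1\ep_2\,1(\|\lambda\|_\infty\le R,\ t\le\bar t)\prod_k\pi_\lambda(\lambda_k)\,d\lambda\,\pi_\tau(dt).
\]
The third step depends only on $(\lambda,\tau^2)$, so one scan from any point of $\mathcal D$ dominates a fixed nonzero measure on the whole state space.

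Combining this with the previous subsection, we find $\ep>0$ and a probability measure $\mu_*$ such that the law of the chain after three scans is at least $\ep\mu_*$ from every initial state.
By Doeblin's argument, the total variation distance from the posterior after $m$ scans is at most $(1-\ep)^{\lfloor m/3\rfloor}$.
\hfill$\Box$

\end{document}
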